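\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qed{\hfill\rule{.08in}{.08in}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\diag}{{\rm diag}}

\title{On the Complexity of Coexistence in the Directed Bi-Virus Model:\\ Moving One Arc Makes It NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two competing SIS viruses with homogeneous rates on the same strongly connected directed graph can coexist at equilibrium only if they are equally strong. We show that, unless P${}={}$NP, this rule has no exact polynomial-time extension even to nearly identical viruses. Deciding whether a coexisting equilibrium exists is NP-hard when all rates equal one and the directed graph of one virus is obtained from that of the other by moving a single arc. It is also NP-hard when the viruses share a directed graph and differ only in three healing rates. In both cases, counting the coexisting equilibria is \#P-hard, deciding whether a locally stable virus wins from every initial state in which it is present is coNP-hard, and the number of stable coexisting equilibria can be exponential in the size of the network.
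\end{abstract}

\section{Introduction}

When two epidemics or opinions compete for one population, the most basic question is whether both can persist. For a single susceptible-infected-susceptible (SIS) virus on a strongly connected network, persistence is decided by the sign of one eigenvalue \cite{yorke}. Much of the work on two viruses has sought a comparable test.

In \cite{prakash}, viruses with homogeneous rates on a common undirected graph are shown to have no coexisting equilibrium unless their strengths are equal. Liu, Par\'e, Nedi\'c, Tang, Beck, and Ba\c sar \cite{liu} extend this to directed graphs, and show that the coexisting equilibria of two identical viruses lie on a line. They ask when two viruses that can each survive alone can coexist, and offer these results as a partial answer. In \cite{doshi}, the outcomes for homogeneous rates on two undirected graphs are classified according to whether each virus can invade the other. In \cite{ye}, monotonicity is used to prove that, for generic parameters, almost every trajectory converges to one of finitely many equilibria. Sufficient conditions for the existence and the nonexistence of coexisting equilibria appear in \cite{janson}, and topological constraints on their number appear in \cite{anderson}. For directed graphs, these results give no general test when one single-virus equilibrium is stable and the other is unstable. We know of no earlier complexity lower bound for the problem.

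In this paper, we prove that the question is NP-hard in exactly that case, and that the hardness begins immediately outside the setting of \cite{liu}. We start from two identical viruses, with all rates equal to one, on a directed graph with in-degrees at most eight. We then either move one arc for one virus, or change three of its healing rates. The line of equilibria breaks into finitely many points, and the graph can be chosen so that the stable points correspond one-to-one to the solutions of a given satisfiability instance. This construction, in Section~\ref{equilibria}, is our main contribution. The change to the graph is as small as possible, since only adding or only deleting an arc always prevents coexistence. The lower bounds are deduced in Section~\ref{complexity}. They concern exact decisions, and the effects on which they rest are very small (see Remark~\ref{small}).

Several ingredients come from other areas. Encoding satisfiability in the zeros of a function of one variable goes back to \cite{plaisted}, and is applied to real roots of arithmetic circuits in \cite{perrucci}. Finding the least fixed point of a general monotone map is shown to be NP-hard in \cite{tarski}. Representing a number as the difference of two monotone quantities is a standard device, used for example in \cite{ey}, and multiplication by a four-point second difference is used for neural networks in \cite{lin}. Our task is to carry out such a computation with identical viruses and unit rates, and to make its result decide the competition exactly.

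\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$. The symbols $\0$, $\1$, $e_i$, and $I$ stand for the zero vector, the all-ones vector, the $i$th unit vector, and the identity matrix. For vectors or matrices, $a\ge b$ is meant entrywise, $a>b$ adds that $a\ne b$, and $a\gg b$ means strict inequality in every entry. The spectral abscissa of a matrix $M$ is $s(M)$. A prime denotes a derivative, and $\|f\|=\max|f|+\max|f'|$ for a function on a compact interval. All constants implied by $O(\cdot)$ are absolute. Throughout,
$$\phi(v)=\frac{v}{1+v},\qquad \I=[1/3,1].$$

\subsection{Preliminaries}

A matrix with nonnegative off-diagonal entries is {\em Metzler}. The next lemma collects standard consequences of the Perron--Frobenius theorem.

\begin{lemma}\label{metzler}
{\rm (Lemmas 2 and 3 in \cite{liu})} Let $M$ be an irreducible Metzler matrix. Its eigenvalue $s(M)$ is simple and has a strictly positive eigenvector. If $v\gg\0$, then $Mv<\0$, $Mv=\0$, and $Mv>\0$ imply $s(M)<0$, $s(M)=0$, and $s(M)>0$, respectively.
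\end{lemma}

An instance of {\em one-in-three satisfiability} consists of a number $N$ of variables and a list of $m$ triples in $[N]^3$. A {\em solution} is a vector $\sigma\in\{-1,1\}^N$ such that $\sigma_i+\sigma_j+\sigma_l+1=0$ for every listed triple $(i,j,l)$. We write $\nu$ for the number of solutions.

\begin{lemma}\label{sat}
Deciding whether $\nu>0$ is NP-complete {\rm\cite{schaefer}}, and computing $\nu$ is \#P-complete {\rm\cite{creignou}}.
\end{lemma}

\section{The Model}\label{model}

Let $x^k_i$ be the probability that vertex $i\in[n]$ carries virus $k\in\{1,2\}$. The model of \cite{liu} is
\begin{equation}\label{sys}
\dot x^k=\left(-D^k+(I-Z)B^k\right)x^k,\qquad Z=\diag(x^1+x^2),\qquad k=1,2,
\end{equation}
on the invariant set $\D=\{(x^1,x^2)\;|\;x^1,x^2\ge\0,\ x^1+x^2\le\1\}$. The diagonal matrix $D^k$ contains the healing rates $\delta^k_i$, and $B^k$ contains the infection rates $\beta^k_{ij}$. The graph $\G^k$ has an arc $j\to i$ when $\beta^k_{ij}>0$.

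\begin{assumption}\label{basic}
All healing rates are positive, all infection rates are nonnegative, and $\G^1$ and $\G^2$ are strongly connected.
\end{assumption}

If $s(-D^k+B^k)>0$, then virus $k$ on its own has a unique nonzero equilibrium $\tilde x^k\gg\0$, which attracts all of its nonzero solutions \cite[Propositions 4 and 5]{liu}. An equilibrium of \eqref{sys} is {\em coexisting} if $x^1\ne\0$ and $x^2\ne\0$.

We say that vertex $i$ is {\em at rest} if $\dot x^1_i=\dot x^2_i=0$. This is equivalent to
\begin{equation}\label{rest}
x^k_i=\frac{F^k_i}{1+F^1_i+F^2_i},\qquad F^k_i=\frac{(B^kx^k)_i}{\delta^k_i},\qquad k=1,2.
\end{equation}
Hence every equilibrium has $x^1+x^2\ll\1$ and, by strong connectivity, each $x^k$ is either zero or strictly positive.

Let $J$ be the Jacobian of \eqref{sys}, and let $\Lambda=\diag(I,-I)$. Then
\begin{equation}\label{jacob}
\Lambda J\Lambda=\begin{bmatrix}
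-D^1+(I-Z)B^1-\diag(B^1x^1)&\diag(B^1x^1)\\
\diag(B^2x^2)&-D^2+(I-Z)B^2-\diag(B^2x^2)
\end{bmatrix}.
\end{equation}
This matrix is Metzler throughout the convex set $\D$, and it is irreducible at every coexisting equilibrium. The Metzler property has two standard consequences \cite{ye,smith}. First, the flow preserves the order in which $(x^1,x^2)$ precedes $(y^1,y^2)$ when $x^1\le y^1$ and $x^2\ge y^2$. Second, a solution that starts with $\dot x^1\ge\0$ and $\dot x^2\le\0$ keeps these signs, and so converges to an equilibrium.

We study two special cases of Assumption~\ref{basic}.

\begin{assumption}\label{arc}
{\rm (One moved arc)} All healing rates and all nonzero infection rates equal $1$. The graphs $\G^1$ and $\G^2$ are strongly connected, have no self-arcs, and have in-degrees at most $8$. Each has exactly one arc that the other lacks.
\end{assumption}

\begin{assumption}\label{heal}
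{\rm (Three changed healing rates)} The graph $\G^1=\G^2$ is strongly connected, has no self-arcs, and has in-degrees at most $8$. All nonzero infection rates equal $1$. All healing rates equal $1$, except that virus $2$ has healing rates $1/2$, $4$, and $4/5$ at three vertices.
\end{assumption}

\section{Coexisting Equilibria and Their Stability}\label{equilibria}

We first record what happens when the viruses differ in even simpler ways.

\begin{proposition}\label{easy}
Suppose that Assumption~\ref{basic} holds and that $s(-D^k+B^k)>0$ for $k=1,2$. Let $A^k=(D^k)^{-1}B^k$.
\begin{enumerate}
\item[(i)] If $A^1>A^2$ or $A^2>A^1$, there is no coexisting equilibrium.
\item[(ii)] If $A^1$ and $A^2$ agree outside one row, then coexisting equilibria exist if and only if $\tilde x^1=\tilde x^2$. In that case they are the points $(\alpha\tilde x^1,(1-\alpha)\tilde x^1)$ with $0<\alpha<1$.
\end{enumerate}
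\end{proposition}
Part (i) is known \cite{ye,janson}, and part (ii) slightly extends Theorem 8 of \cite{liu}. One argument gives both.

{\em Proof:}
Let $(x^1,x^2)$ be a coexisting equilibrium, and put $U=(I-Z)^{-1}$. Then $(A^k-U)x^k=\0$, so $s(A^1-U)=0$ by Lemma~\ref{metzler}. By the same lemma, the vector
$$(A^1-U)x^2=(A^1-A^2)x^2$$
is neither $>\0$ nor $<\0$. This proves (i). In case (ii), the vector has at most one nonzero entry, so it vanishes, and $x^2$ is a multiple of $x^1$. Then $z=x^1+x^2$ satisfies $A^kz=Uz$ for both $k$, which gives $z=\tilde x^1=\tilde x^2$. The converse follows by substitution. \qed

Thus, starting from identical viruses, adding one arc, deleting one arc, or changing one healing rate rules out coexistence. Moving an arc while keeping its head leaves a line of coexisting equilibria or none. Our main result shows what can happen when the head moves too.

\begin{theorem}\label{main}
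Given an instance of one-in-three satisfiability with $\nu$ solutions, one can construct, in time polynomial in $N+m$, a system satisfying Assumption~\ref{arc} and a system satisfying Assumption~\ref{heal}, each with the following properties.
\begin{enumerate}
\item[(i)] For $k=1,2$, $s(-D^k+B^k)>0$. The equilibrium $(\tilde x^1,\0)$ is locally exponentially stable, and $(\0,\tilde x^2)$ is linearly unstable.
\item[(ii)] There are exactly $2\nu$ coexisting equilibria. Of these, $\nu$ are locally exponentially stable and $\nu$ are linearly unstable.
\item[(iii)] If $\nu=0$, every solution in $\D$ with $x^1(0)\ne\0$ converges to $(\tilde x^1,\0)$.
\end{enumerate}
If $m=0$, both systems have $O(N)$ vertices.
\end{theorem}

All but a few vertices of these systems belong to an acyclic network that treats the two viruses alike. We define a {\em circuit} to be an acyclic directed graph with a single source $b$. For an input $w\in(0,1]$, the {\em values} of its vertices are
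$$z_b(w)=w,\qquad z_i(w)=\phi\Big(\sum_{j\to i}z_j(w)\Big)\quad(i\ne b).$$
These are the resting infection levels of a single virus with unit rates when $b$ is held at level $w$. By induction, each $z_i$ is smooth, positive, and increasing, and $z_i(w)/w$ is nonincreasing. Although the values are so well behaved, two of them can cross in a complicated way.

\begin{proposition}\label{circuit}
Fix $\eta>0$. Given an instance with $\nu$ solutions, one can construct, in time polynomial in $N+m$, a circuit with in-degrees at most $8$ in which eight vertices share a value $P(w)$ and eight others share a value $Q(w)$. On $\I$, these functions satisfy:
\begin{enumerate}
\item[(a)] $\|P-7/8\|\le\eta$ and $\|Q-7/8\|\le\eta$;
\item[(b)] $P(w)>Q(w)$ whenever $|w-2/3|\ge\eta$;
\item[(c)] $P-Q$ has exactly $2\nu$ zeros, all simple.
\end{enumerate}
If $m=0$, the circuit has at most $C_\eta N$ vertices, where $C_\eta$ depends only on $\eta$.
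\end{proposition}

We build the circuit in layers and, for now, allow parallel arcs. All functions are considered on $\I$. Begin with two vertices of values $v=\phi(w)$ and $\hat v=\phi(v)$. Layer $0$ consists of three further vertices, of values
$$y_1=\phi(5v),\qquad y_2=\phi(7\hat v),\qquad y_3=\phi(4v).$$
These lie in $[1/2,1]$, because $v\ge1/4$ and $\hat v\ge1/5$. Every vertex of layer $\ell+1$ will receive exactly eight arcs, all from layer $\ell$. Its value is therefore $\phi(8z)$, where $z$ is an average of values in layer $\ell$. The map $z\mapsto\phi(8z)$ sends $[1/2,1]$ into itself, fixes $7/8$, and has derivative between $0$ and $8/25$ there. Consequently,
\begin{equation}\label{contract}
z_i\in[1/2,1]\quad\text{and}\quad\|z_i-7/8\|=O(2^{-\ell})\qquad\text{for every vertex $i$ of layer $\ell$.}
\end{equation}

A {\em signal} of a layer is a function $g=g^+-g^-$, where each of $g^+$ and $g^-$ is a sum of two values from that layer, with repetitions allowed. Zero is a signal, and so is the negative of a signal. Each layer will have a distinguished positive signal $u_\ell$, starting with $u_0=2y_1-2y_3$. We say that layer $\ell$ {\em holds} a function $f$ if $fu_\ell$ is one of its signals. In particular, every layer holds $0$, $1$, and $-1$. The proof of Proposition~\ref{circuit} rests on the following lemma.

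\begin{lemma}\label{gate}
Four vertices in layer $\ell+1$ suffice to define a positive signal $u_{\ell+1}$ with the following property. If layer $\ell$ holds $f_1,f_2,f_3,f_4$, then four more vertices make layer $\ell+1$ hold
$$\theta\,(f_1+f_2)(f_3+f_4),$$
where $\theta$ is a smooth positive function with $\|\log\theta\|=O(2^{-\ell})$.
\end{lemma}

{\em Proof:}
Write $g=(f_1+f_2)u_\ell=g^+-g^-$ and $h=(f_3+f_4)u_\ell=h^+-h^-$, where each of $g^\pm$ and $h^\pm$ is a sum of four values from layer $\ell$. Add four vertices with values $\phi(g^\pm+h^\pm)$, one for each choice of signs. They provide the signal
\begin{equation}\label{product}
\phi(g^++h^-)+\phi(g^-+h^+)-\phi(g^++h^+)-\phi(g^-+h^-)=\kappa\,gh,
\end{equation}
where, since $\phi''(v)=-2(1+v)^{-3}$,
$$\kappa=\int_0^1\!\!\int_0^1\frac{2\,dr_1\,dr_2}{(1+g^-+h^-+r_1g+r_2h)^3}.$$
The function $g^-+h^-+r_1g+r_2h$ is a convex combination of the four functions $g^\pm+h^\pm$. By \eqref{contract}, it takes values in $[4,8]$ and is within $O(2^{-\ell})$ of $7$ in the norm $\|\cdot\|$. Hence $\kappa>0$ and $\|\log\kappa-\log(2/8^3)\|=O(2^{-\ell})$.

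Apply this construction first to $(f_1,f_2,f_3,f_4)=(1,0,1,0)$. The resulting signal $\kappa_0u_\ell^2$ is positive, and we take it as $u_{\ell+1}$. In general, \eqref{product} then equals $(\kappa/\kappa_0)(f_1+f_2)(f_3+f_4)u_{\ell+1}$, so $\theta=\kappa/\kappa_0$ has the stated properties. \qed

Up to such a factor $\theta$, one layer can therefore copy, add, double, or square functions, or form $f^2-1=(f+1)(f-1)$.

{\em Proof of Proposition~\ref{circuit}:}
Let $L=2^d$ be the least power of two exceeding $C(m+1)$, where $C$ is a sufficiently large constant that depends only on $\eta$. Since
$$5v-7\hat v=\frac{v\,(3w-2)}{(1+v)(1+w)},$$
the function $(y_1-y_2)/(y_1-y_3)$, which layer $0$ holds, is $w-2/3$ times a fixed smooth positive function. Double it $d$ times. By Lemma~\ref{gate}, layer $d$ holds
$$T_1=L\,\lambda(w)\,(w-2/3),\qquad\text{where }\lambda>0\text{ and }\|\log\lambda\|=O(1).$$

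From here on, each occurrence of $\theta$ denotes a possibly different product of factors from Lemma~\ref{gate}, with at most one factor for each $\ell\ge d$. Summing a geometric series shows that every such product satisfies $\|\theta-1\|=O(1/L)$, however many layers are involved. In particular, we may assume that $\|\theta-1\|\le1/2$.

For $j=1,\ldots,N$, use $d+1$ layers to form
\begin{equation}\label{iterate}
T_{j+1}=\theta\,L\,(T_j^2-1),
\end{equation}
and copy forward all functions that will be needed later. Next use two layers of additions to treat the triples, one layer of squarings, $m$ layers to add the squares, and one layer to add $-1$. The last of these layers holds a smooth positive multiple of
\begin{equation}\label{E}
E=\theta\,T_{N+1}^2+\sum_{(i,j,l)}\theta\,(\theta T_i+\theta T_j+\theta T_l+\theta)^2-1,
\end{equation}
where the sum runs over the $m$ triples. Let $g^+-g^-$ be the corresponding signal, and finish with a layer of two vertices, of values $P=\phi(4g^+)$ and $Q=\phi(4g^-)$. Then $P-Q$ is a smooth positive multiple of $E$, and (a) follows from \eqref{contract}.

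To remove parallel arcs, replace every vertex other than $b$ by eight copies, and let parallel arcs into a vertex start from distinct copies. No parallel arcs leave $b$, so this is possible, and it changes no value. There are $O(Nd+m)$ layers, each with $O(N+m)$ vertices. If $m=0$, then $d$ depends only on $\eta$ and nothing is copied forward, which gives the linear size bound.

It remains to locate the zeros of $E$. Let $K_j=\{w\in\I\;|\;|T_j(w)|\le2\}$. Outside $K_{N+1}$, \eqref{E} gives $E\ge1$. By \eqref{iterate},
\begin{equation}\label{bits}
\big||T_j|-1\big|\le|T_j^2-1|\le4/L\qquad\text{on }K_{j+1},
\end{equation}
so $K_{j+1}\subset K_j$. Since $|w-2/3|=O(1/L)$ on $K_1$, this proves (b).

On $K_1$, we have $T_1'=L\lambda+(\lambda'/\lambda)T_1\ge1$ when $C$ is large. On $K_{j+1}$, we have
$$T_{j+1}'=2\theta L\,T_jT_j'+(\theta'/\theta)\,T_{j+1},$$
with $\theta$ as in \eqref{iterate}. The first term has absolute value at least $(L-4)|T_j'|$, and the second has absolute value at most $2$. By induction,
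\begin{equation}\label{expand}
|T_j'|\ge1,\qquad|T_{j+1}'|\ge\frac L2\,|T_j'|,\qquad{\rm sgn}(T_{j+1}')={\rm sgn}(T_jT_j')\qquad\text{on }K_{j+1}.
\end{equation}

We claim that, for each choice of signs of $T_1,\ldots,T_{j-1}$, the corresponding part of $K_j$ is an interval that $T_j$ maps diffeomorphically onto $[-2,2]$. We use the following observation. Suppose that a smooth function $f$ on an interval takes values below $-2$ and above $2$, and that $f'$ has one strict sign wherever $|f|\le2$. Then $f$ crosses each level in $[-2,2]$ exactly once, so $\{|f|\le2\}$ is an interval mapped diffeomorphically onto $[-2,2]$. Applied to $T_1$ on $\I$, this proves the claim for $j=1$. Now take one of the intervals of $K_j$ and split it at the zero of $T_j$. At the two ends of either half, $T_{j+1}$ is at most $-L/2$ and at least $3L/2$, respectively. By \eqref{expand}, the observation applies to $T_{j+1}$ on each half, which completes the induction.

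Thus $K_{N+1}$ is a disjoint union of $2^N$ intervals, indexed by the sign vector $\sigma$ of $(T_1,\ldots,T_N)$. On each of them, use $\tau=T_{N+1}\in[-2,2]$ as the coordinate. By \eqref{bits} and \eqref{expand}, for $j\le N$,
$$|T_j-\sigma_j|\le\frac4L,\qquad\Big|\frac{dT_j}{d\tau}\Big|\le\frac2L,\qquad\Big|\frac{dw}{d\tau}\Big|\le1.$$
Substituting into \eqref{E} yields
$$E=\tau^2-1+\sum_{(i,j,l)}(\sigma_i+\sigma_j+\sigma_l+1)^2+\rho(\tau),\qquad\|\rho\|=O\Big(\frac{m+1}{L}\Big),$$
and $\|\rho\|\le1/2$ when $C$ is large. If $\sigma$ is not a solution, the sum is at least $4$, so $E>0$. If $\sigma$ is a solution, then $E<0$ at $\tau=0$ and $E>0$ at $\tau=\pm2$. Every zero then has $\tau^2\ge1/2$, and in that range $dE/d\tau$ has the sign of $\tau$. Each solution therefore contributes exactly two zeros, both simple. This proves (c). \qed

Next we feed the outputs of the circuit back to $b$ through a few new vertices, which we call the {\em frame}. Let $p_1,p_2$ be vertices of value $P$, and let $q_1,\ldots,q_4$ be vertices of value $Q$. Both graphs contain the arcs of the circuit, and all rates not specified below equal $1$.

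\begin{itemize}
\item {\em Frame for Assumption~\ref{arc}.} Add vertices $a,r_1,r_2,r_3$. Both graphs contain the arcs
$$p_1,q_1,r_3\to a,\qquad a\to r_1,r_2,r_3,\qquad q_2,r_1,r_2\to b.$$
In addition, $\G^1$ contains $r_3\to b$, and $\G^2$ contains $q_2\to a$.
\item {\em Frame for Assumption~\ref{heal}.} Add vertices $c_1,c_2,c_3$ and the arcs
$$p_1,p_2\to c_1,\qquad c_1\to c_2,\qquad q_1,q_2,q_3,q_4\to c_3,\qquad q_1,c_2,c_3\to b.$$
Virus $2$ has healing rates $1/2$, $4$, and $4/5$ at $c_1$, $c_2$, and $c_3$, respectively.
\end{itemize}
Finally, delete the circuit vertices from which $b$ cannot be reached. This leaves all other values unchanged and makes both graphs strongly connected, so the respective assumption holds. The frames are designed so that the advantage of virus $1$ over virus $2$ has exactly the sign of $P-Q$.

\begin{lemma}\label{frame}
Consider either frame, and let $w\in(0,1)$ and $\alpha\in[0,1]$. There is a unique state $X(w,\alpha)\in\D$ in which $x^1_b=\alpha w$, $x^2_b=(1-\alpha)w$, and every vertex other than $b$ is at rest. It has the form $(\alpha\xi^1,(1-\alpha)\xi^2)$ with $\xi^1,\xi^2\gg\0$, where $\xi^k_i=z_i(w)$ at circuit vertices, and
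\begin{equation}\label{return}
\left(-D^k+(I-Z)B^k\right)\xi^k=\left((1-w)H^k-w\right)e_b,\qquad k=1,2.
\end{equation}
Here $H^1$, $H^2$, and the entries of $\xi^k$ at frame vertices are smooth functions of $(\alpha,P,Q)\in[0,1]\times(0,1)^2$ that do not depend on the circuit. They have the following properties.
\begin{enumerate}
\item[(a)] $H^k\ge Q$, and $H^1-H^2=\mu\,(P-Q)$ for a smooth function $\mu>0$.
\item[(b)] The function $H(\alpha)=H^k(\alpha,7/8,7/8)$ satisfies $H'>0$ and $H(0)<2<H(1)$.
\item[(c)] With $P=Q=7/8$ held fixed and $w=\phi(H(\alpha))$, we have $dx^1_i/d\alpha>0>dx^2_i/d\alpha$ at every frame vertex and at $b$.
\end{enumerate}
\end{lemma}

{\em Proof:}
At circuit vertices, induction on \eqref{rest} gives $x^1_i=\alpha z_i(w)$ and $x^2_i=(1-\alpha)z_i(w)$. Below we solve \eqref{rest} in each frame, read off $\xi^k$, and define $H^k=(B^k\xi^k)_b$. Row $b$ of \eqref{return} then holds by definition. For $0<\alpha<1$, the other rows say that the other vertices are at rest, and they extend to $\alpha\in\{0,1\}$ by continuity.

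For (c), differentiating \eqref{rest} gives the implication
\begin{equation}\label{signs}
\frac{dF^1_i}{d\alpha}>0>\frac{dF^2_i}{d\alpha}\quad\Longrightarrow\quad\frac{dx^1_i}{d\alpha}>0>\frac{dx^2_i}{d\alpha}.
\end{equation}
In the setting of (c), the outputs of the circuit have state $(7\alpha/8,\,7(1-\alpha)/8)$, and \eqref{rest} also holds at $b$.

Consider the first frame. Put $\zeta=x^1_a+x^2_a$. Each $r_j$ has $x^k_{r_j}=x^k_a/(1+\zeta)$, so the equations at $a$ become
$$2\zeta\,x^1_a=(1-\zeta^2)\,\alpha\,(P+Q),\qquad2\zeta\,x^2_a=(1-\zeta^2)(1-\alpha)(P+2Q).$$
Their sum determines $\zeta\in(0,1)$ uniquely, through
$$\frac1{\zeta^2}=1+\frac{2}{P+(2-\alpha)Q},$$
and this determines the states of $a,r_1,r_2,r_3$. Summing over the in-neighbors of $b$ in each graph gives
$$H^1=Q+3(P+Q)\,\frac{1-\zeta}{2\zeta},\qquad H^2=Q+2(P+2Q)\,\frac{1-\zeta}{2\zeta}.$$
So (a) holds with $\mu=(1-\zeta)/(2\zeta)$. When $P=Q=7/8$, we have $H=\frac78(3/\zeta-2)$, and $1/\zeta^2=1+16/(21-7\alpha)$ increases from $37/21$ to $15/7$ with positive derivative. The value $H=2$ corresponds to $1/\zeta^2=100/49$, which lies strictly between these numbers. This proves (b). Since $d\zeta/d\alpha<0$, the function $x^1_a=\frac78\alpha(1/\zeta-\zeta)$ has positive derivative, and $x^2_a=\zeta-x^1_a$ has negative derivative. Applying \eqref{signs} at the $r_j$ and then at $b$ proves (c).

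Consider the second frame. Put $\bar P=P/(1+(5-\alpha)P)$ and $\bar Q=Q/(1+(5-\alpha)Q)$. By \eqref{rest}, the states of $c_1$, $c_2$, and $c_3$ are, in this order,
$$\frac{\big(2\alpha P,\ 4(1-\alpha)P\big)}{1+(4-2\alpha)P},\qquad\big(2\alpha\bar P,\ (1-\alpha)\bar P\big),\qquad\big(4\alpha\bar Q,\ 5(1-\alpha)\bar Q\big).$$
Therefore
$$H^1=Q+2\bar P+4\bar Q,\qquad H^2=Q+\bar P+5\bar Q.$$
The difference is $\bar P-\bar Q$, so (a) holds with $\mu=\bar P\bar Q/(PQ)$. Moreover, $H(\alpha)=7/8+42/(43-7\alpha)$, which has positive derivative and satisfies $H(0)<15/8$ and $H(1)=49/24$. This proves (b). Applying \eqref{signs} at $c_1$, $c_2$, $c_3$, and $b$ proves (c). \qed

The circuit and the frames can now be combined.

{\em Proof of Theorem~\ref{main}:}
Attach either frame to the circuit of Proposition~\ref{circuit}. We take $\eta\le1/8$ small enough for the estimates below. These involve only the fixed functions of Lemma~\ref{frame}, so $\eta$ is an absolute constant, and the bounds on time and size follow.

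We first find all equilibria. Every nonzero equilibrium has $0<x^1_b+x^2_b<1$, so it is one of the states $X(w,\alpha)$. By \eqref{return}, such a state is an equilibrium exactly when
\begin{equation}\label{fixed}
w=\phi\left(H^k(\alpha,P(w),Q(w))\right)
\end{equation}
for each virus $k$ that is present. Equation \eqref{fixed} forces $w\in\I$. Indeed, if $w<1/3$, then $H^k\ge Q(w)\ge3wQ(1/3)\ge2w$, because $Q(w)/w$ is nonincreasing, and $\phi(2w)>w$.

On $\I$ we have $H^k\ge Q\ge3/4$, so the right side of \eqref{fixed} maps $\I$ into its interior. By Proposition~\ref{circuit}(a), it differs from $\phi(H(\alpha))$ by $O(\eta)$, as do its first derivatives in $(w,\alpha)$. It is therefore a contraction in $w$, and its unique fixed point $W^k(\alpha)$ is smooth and satisfies
$$\|W^k-\phi\circ H\|=O(\eta)\qquad\text{on }[0,1].$$
Since $\phi(2)=2/3$, Lemma~\ref{frame}(b) gives, for small $\eta$,
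\begin{equation}\label{window}
(W^k)'>0,\qquad W^k(0)<2/3-\eta,\qquad W^k(1)>2/3+\eta.
\end{equation}
The single-virus equilibria are $(\tilde x^1,\0)=X(W^1(1),1)$ and $(\0,\tilde x^2)=X(W^2(0),0)$. By Lemma~\ref{frame}(a), the coexisting equilibria are the points of the curve
$$\Gamma(\alpha)=X(W^1(\alpha),\alpha),\qquad0<\alpha<1,$$
at which $P=Q$. By \eqref{window} and Proposition~\ref{circuit}(b) and (c), there are exactly $2\nu$ of them.

For (i), note that $(-D^k+B^k)\tilde x^k=\diag(\tilde x^k)B^k\tilde x^k\gg\0$, so $s(-D^k+B^k)>0$. At both single-virus equilibria, $P>Q$ by \eqref{window}, and hence $H^1>H^2$. The right side of \eqref{return} vanishes for the virus that is present. Applying Lemma~\ref{metzler} to \eqref{return} for the absent virus gives
\begin{equation}\label{invade}
s\left(-D^2+(I-\diag(\tilde x^1))B^2\right)<0<s\left(-D^1+(I-\diag(\tilde x^2))B^1\right).
\end{equation}
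At each of these equilibria, \eqref{jacob} is block triangular. One diagonal block is the corresponding matrix in \eqref{invade}. The other maps $\tilde x^k$ to $-\diag(B^k\tilde x^k)\tilde x^k\ll\0$, so it is Hurwitz. This proves (i).

For (ii), we claim that $\Lambda\Gamma'(\alpha)\gg\0$. At $b$ and at the frame vertices, the derivatives along $\Gamma$ are within $O(\eta)$ of those in Lemma~\ref{frame}(c), which are bounded away from zero on $[0,1]$. The claim holds there for small $\eta$. At any other vertex, with $w=W^1(\alpha)$,
$$x^1_i=\alpha\,z_i(w),\qquad x^2_i=x^2_b\,\frac{z_i(w)}{w}.$$
The first expression has positive derivative, because $z_i$ and $W^1$ are increasing. The second has negative derivative, because $x^2_b$ has negative derivative and $z_i(w)/w$ is nonincreasing. The claim follows.

Along $\Gamma$, every component of the vector field vanishes except $\dot x^2_b$, which equals
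$$R(\alpha)=(1-\alpha)(1-w)\,\mu\,\big(Q(w)-P(w)\big),\qquad w=W^1(\alpha).$$
The function $R$ has $2\nu$ zeros in $(0,1)$, all simple. The signs of $R'$ at these zeros alternate, so $\nu$ are positive and $\nu$ are negative. Differentiating the vector field along $\Gamma$ gives
$$(\Lambda J\Lambda)\,\big(\Lambda\Gamma'(\alpha)\big)=-R'(\alpha)\begin{bmatrix}\0\\ e_b\end{bmatrix}.$$
By Lemma~\ref{metzler}, $s(J)<0$ at the zeros where $R'>0$, and $s(J)>0$ at the others. This proves (ii).

For (iii), let $\nu=0$ and $x^1(0)\ne\0$. Comparison with the single-virus systems gives $\limsup_{t\to\infty}x^k(t)\le\tilde x^k$. For $t>0$, positive healing rates give $x^1(t)+x^2(t)\ll\1$, and strong connectivity then gives $x^1(t)\gg\0$. By \eqref{invade}, we can choose $\varepsilon>0$ so that $y=(1+\varepsilon)\tilde x^2\ll\1$ and the matrix $M=-D^1+(I-\diag(y))B^1$ has $s(M)>0$. Let $\omega\gg\0$ be an eigenvector for $s(M)$. For all small $c>0$, the point $(c\omega,y)$ lies in $\D$, and at this point
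$$\dot x^1=c\,s(M)\,\omega-c^2\diag(\omega)B^1\omega\gg\0,\qquad\dot x^2\le-\varepsilon\,\diag(\tilde x^2)B^2y\ll\0.$$
The solution starting there converges monotonically to an equilibrium with $x^1\ne\0$. Since $\nu=0$, that equilibrium is $(\tilde x^1,\0)$. Choose $t_0>0$ with $x^2(t_0)\le y$, and then choose $c$ with $c\omega\le x^1(t_0)$. Order preservation gives $x^2(t)\to\0$ and $\liminf_{t\to\infty}x^1(t)\ge\tilde x^1$, which proves (iii). \qed

\begin{remark}
The stability types of the two single-virus equilibria in Theorem~\ref{main} are the same for every instance. Hence the classification by mutual invasibility that \cite{doshi} gives for undirected graphs does not extend to directed graphs, even under Assumption~\ref{arc}. This conclusion needs no complexity hypothesis.
\end{remark}

\section{Complexity}\label{complexity}

Under Assumption~\ref{arc} or~\ref{heal}, a system is specified by a directed graph together with two marked arcs or three marked vertices. The following bounds therefore do not rely on rates with long binary expansions.

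\begin{theorem}\label{hard}
Each of the following holds for systems satisfying Assumption~\ref{arc}, and also for systems satisfying Assumption~\ref{heal}.
\begin{enumerate}
\item[(i)] It is NP-hard to decide whether there is a coexisting equilibrium, and NP-hard to decide whether there is a locally exponentially stable one.
\item[(ii)] It is coNP-hard to decide whether $(\tilde x^1,\0)$ attracts every solution in $\D$ with $x^1(0)\ne\0$.
\item[(iii)] It is \#P-hard to count the coexisting equilibria, or the stable ones among them.
\end{enumerate}
These statements remain true under the promise that $(\tilde x^1,\0)$ is locally exponentially stable, that $(\0,\tilde x^2)$ is unstable, and that there are finitely many equilibria.
\end{theorem}

{\em Proof:}
The systems of Theorem~\ref{main} satisfy the promise. If $\nu>0$, they have a locally exponentially stable coexisting equilibrium, and this equilibrium is a solution with $x^1(0)\ne\0$ that does not tend to $(\tilde x^1,\0)$. If $\nu=0$, they have no coexisting equilibrium, and every solution with $x^1(0)\ne\0$ tends to $(\tilde x^1,\0)$. The two counts in (iii) are $2\nu$ and $\nu$. All three statements now follow from Lemma~\ref{sat}. \qed

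The same construction shows into how many stable pieces the line of equilibria in \cite{liu} can break.

\begin{theorem}\label{many}
There is a constant $c>0$ such that, for infinitely many $n$, some system on $n$ vertices satisfying Assumption~\ref{arc} has finitely many equilibria, among them at least $2^{cn}$ locally exponentially stable coexisting equilibria. The same is true for Assumption~\ref{heal}.
\end{theorem}

{\em Proof:}
Apply Theorem~\ref{main} with $m=0$. Then $\nu=2^N$ and $n=O(N)$. Only finitely many such systems have a given number of vertices, so $n\to\infty$ as $N\to\infty$. \qed

\begin{remark}\label{small}
Signals in layer $0$ have absolute value at most $1$, and $\kappa\le2/125$ in \eqref{product}. It follows that $P-Q$ is doubly exponentially small in the number of layers. The stable equilibria that we construct persist under sufficiently small changes of the rates, but we claim no useful margin. Theorem~\ref{hard} excludes exact polynomial-time tests unless {\rm P}${}={}${\rm NP}. It does not exclude efficient tests that may err on systems very close to a change of behavior.
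\end{remark}

\section{Conclusion}

We have shown that, unless P${}={}$NP, the coexistence question of \cite{liu} has no exact polynomial-time answer on directed graphs, even for two viruses that differ by one moved arc or by three healing rates. In these classes, knowing the stability of both single-virus equilibria does not make the global outcome tractable. For arcs, Proposition~\ref{easy} shows that no smaller change suffices. For healing rates, one change prevents coexistence and three changes make the problem NP-hard, while the case of exactly two remains open. We also do not know whether the coexistence problem belongs to NP.

\end{document}
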